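# Unbiased Gradients from Coupled Markov Chains: A Short Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a variational auto-encoder (VAE) by maximum likelihood calls for an expectation under an intractable posterior. Ruiz, Titsias, Cemgil and Doucet estimate it with two coupled Markov chains, and prove that the estimator is unbiased, has finite variance and takes finite expected time. We give a short, self-contained proof of this result under the same assumptions. Weighting by the initial importance weight of the second chain makes that chain stationary and leaves the law of the first chain unchanged. The bias of the first chain is therefore a weighted mean of the differences that the estimator already sums, and the estimate that bounds the variance also proves unbiasedness. The proof needs no augmented target distribution and no convergence theorem for Markov chains.

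## 1 INTRODUCTION

A VAE models an observation $x$ through a latent variable $z$ and a joint density $p_\theta(x,z)$. Fisher's identity gives the gradient of its log-likelihood $\mathcal L(\theta)=\log p_\theta(x)$ as

$$\nabla_\theta\mathcal L=\mathbb E_{p_\theta(z\mid x)}\big[\nabla_\theta\log p_\theta(x,z)\big].\tag{1}$$

A finite run of Markov chain Monte Carlo (MCMC) estimates Eq. 1 with a bias. Ruiz et al. (2021) remove the bias by coupling two chains, each of which alternates iterated sampling importance resampling (ISIR) with a version that has dependent proposals (DISIR). Their main result, Proposition 4, says that this estimator is unbiased with finite variance, and that the expected meeting time of the chains has a bound that decreases with the number $K$ of importance samples.

Their proof introduces a target distribution on an augmented space, verifies its invariance, and computes its marginal and conditional laws. It then obtains convergence of the chain from the theory of irreducible, aperiodic kernels. This convergence and a meeting-time bound are finally fed into a general criterion for coupling estimators.

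We show that convergence needs no separate analysis. Let $\Delta_t$ be the difference between the gradient estimates of the two chains at time $t$. Let $W$ be the importance weight of the point where the second chain starts, scaled to have mean one. Then

$$\text{bias of the first chain at time }t\;=\;\mathbb E[W\Delta_t].$$

Hence the single bound $\sum_t\|\Delta_t\|_2<\infty$ yields both finite variance and unbiasedness.

**Contributions.**

- We prove the identity above (Lemma 3) and use it in place of all ergodicity arguments.
- We reduce what must be known about the target of DISIR to a one-line computation (Lemma 1).
- We deduce the full result of Ruiz et al. (Proposition 1). The complete proof is in Appendices A.1–A.4 and invokes no result from the MCMC literature.

## 2 BACKGROUND

We recall the setting of Ruiz et al. (2021). The observation $x$, the model parameters $\theta$ and the proposal $q_\phi(z\mid x)$ are fixed. As in that paper, Eq. 1 is taken as given, which includes the integrability of its integrand.

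**Assumption 1** (The weights are positive). *The proposal and the posterior share the support $\mathcal Z$, on which $w_{\theta,\phi}(z):=p_\theta(x,z)/q_\phi(z\mid x)$ is positive and finite.*

**Assumption 2** (The proposal is the image of a Gaussian). *For some $\mathcal Z$-valued map $g_\phi$, if $\xi\sim q:=\mathcal N(0,I)$ then $g_\phi(\xi,x)\sim q_\phi(z\mid x)$.*

**Assumption 3** (The weights have an upper bound). *We have $w_{\theta,\phi}\le w^{\max}_{\theta,\phi}<\infty$ on $\mathcal Z$.*

**Notation.** We work with the Gaussian variable $\xi$, write $\mu(\psi)=\int\psi\,\mathrm d\mu$, and set

$$w(\xi)=\frac{w_{\theta,\phi}(g_\phi(\xi,x))}{p_\theta(x)},\qquad M=\frac{w^{\max}_{\theta,\phi}}{p_\theta(x)},\qquad f(\xi)=\nabla_\theta\log p_\theta(x,g_\phi(\xi,x)).$$

Let $\pi(\mathrm d\xi)=w(\xi)q(\mathrm d\xi)$. Substituting $z=g_\phi(\xi,x)$ gives

$$0<w\le M,\qquad q(w)=1,\qquad \pi(f)=\nabla_\theta\mathcal L.\tag{2}$$

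The algorithms use only ratios of weights, so they never evaluate $p_\theta(x)$. All claims about the gradient can be checked one coordinate at a time, so we treat $f$ as real-valued.

**The DISIR step.** A state $u=(\xi_{1:K},\ell)$ consists of a *pool* of $K\ge2$ points and an index. We call $\xi_\ell$ the *selected point*. A step depends on the current state only through this point.

> **Algorithm 1: One step with correlation $\beta\in[0,1)$**
>
> **Input:** the selected point $y$ of the current state.
>
> 1. Draw independently a uniform slot $a\in\{1,\dots,K\}$ and noises $\zeta_k\sim q$ for $k\ne a$.
> 2. Put $\xi_a=y$ and fill the pool outwards:
> $\xi_k=\beta\xi_{k-1}+\sqrt{1-\beta^2}\,\zeta_k$ for $k>a$, and
> $\xi_k=\beta\xi_{k+1}+\sqrt{1-\beta^2}\,\zeta_k$ for $k<a$.
> 3. Draw $\ell$ with probabilities $\widetilde w_k=w(\xi_k)/\sum_jw(\xi_j)$.
>
> **Output:** the state $(\xi_{1:K},\ell)$.

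Correlation $0$ gives ISIR. An *iteration* is a step with correlation $0$ followed by a step with correlation $\beta$, where $\beta$ is fixed during a run. The gradient estimate attached to a state is

$$h(u)=\sum_{k=1}^K\widetilde w_kf(\xi_k).$$

**The coupling.** In a *coupled step*, two chains run Algorithm 1 with the same $a$ and the same $\zeta_k$. Let $\widetilde w$ and $\widetilde v$ be the normalized weights of their pools. The indices are drawn from a maximal coupling: given all earlier draws, $\ell$ has law $\widetilde w$, $\bar\ell$ has law $\widetilde v$, and

$$\ell=\bar\ell=k\quad\text{with probability}\quad\min(\widetilde w_k,\widetilde v_k).\tag{3}$$

Thus, given the past of both chains, each chain moves from its own state according to Algorithm 1.

> **Algorithm 2: The gradient estimator** (Algorithm 4 of Ruiz et al., 2021)
>
> **Input:** integers $t_0\ge0$ and $L\ge1$.
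>
> 1. Draw $u^{(0)}$ and $\bar u^{(0)}$ independently, each with an i.i.d. pool from $q$ and an independent uniform index.
> 2. Obtain $u^{(1)},\dots,u^{(L)}$ by iterating the first chain alone.
> 3. For $t>L$, obtain $(u^{(t)},\bar u^{(t-L)})$ from $(u^{(t-1)},\bar u^{(t-L-1)})$ by a coupled iteration.
> 4. Stop at time $\max(\tau,t_0+L-1)$, where $\tau=\inf\{t\ge L:u^{(t)}=\bar u^{(t-L)}\}$.
>
> **Output:** $\hat H$ from Eq. 4.

The estimator is

$$\hat H=\frac1L\Bigg(\sum_{t=t_0}^{t_0+L-1}h(u^{(t)})+\sum_{t=t_0+L}^{\tau-1}\Delta_t\Bigg),\qquad\Delta_t:=h(u^{(t)})-h(\bar u^{(t-L)}).\tag{4}$$

In the analysis we let both chains run forever. By construction, $u^{(t)}$ and $\bar u^{(t)}$ have the same law. The last hypothesis is condition (b) of Ruiz et al.

**Assumption 4** (A moment of order above two stays bounded). *For some $\eta>0$ and $D<\infty$, we have $\mathbb E|h(u^{(t)})|^{2+\eta}\le D$ for every $t\ge0$.*

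## 3 TWO PROPERTIES OF THE KERNEL

### 3.1 A Step Started at the Posterior

If the input of Algorithm 1 is drawn from $q$, the pool carries no information about the slot $a$. Drawing the input from $\pi$ instead inserts a factor $w(\xi_a)$. Its average over $a$ cancels the denominator of the normalized weights.

**Lemma 1** (A posterior input gives a posterior output and an unbiased gradient). *Let Assumptions 1 and 2 hold, and run Algorithm 1 with any $\beta\in[0,1)$ and $y\sim\pi$. The output $u=(\xi_{1:K},\ell)$ satisfies $\xi_\ell\sim\pi$ and $\mathbb E[h(u)]=\pi(f)$.*

All proofs are collected in Appendix A.

### 3.2 Meeting of the Chains

In a coupled step with correlation $0$, the two pools share $K-1$ points. It suffices that both chains select the same one of them.

**Lemma 2** (The meeting time has a geometric tail). *Let Assumptions 1–3 hold and put $\varepsilon=(K-1)/(KM)$. Almost surely, $u^{(t)}=\bar u^{(t-L)}$ for all $t\ge\tau$. Moreover,*

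$$\mathbb P(\tau>t)\le(1-\varepsilon)^{t-L}\qquad\text{for all }t\ge L.\tag{5}$$

## 4 UNBIASED GRADIENT ESTIMATION BY REWEIGHTING

### 4.1 An Exact Formula for the Bias

Let $\bar y$ be the selected point of $\bar u^{(0)}$, so that $\bar y\sim q$, and define

$$W=w(\bar y).$$

Weighting by $W$ starts the second chain from $\pi$. It has no effect on the first chain, which is independent of $\bar y$.

**Lemma 3** (The coupled difference measures the bias). *Let Assumptions 1–4 hold. For every $t>L$,*

$$\mathbb E[h(u^{(t)})]-\nabla_\theta\mathcal L=\mathbb E[W\Delta_t].\tag{6}$$

### 4.2 The Main Result

By Lemma 2 and Hölder's inequality, $\|\Delta_t\|_2$ decays geometrically, so $\hat H$ has finite variance. By Eq. 6, the same decay makes the bias of the first chain vanish. The mean of Eq. 4 then telescopes to the gradient.

**Proposition 1** (The estimator is unbiased, with finite variance and finite expected cost). *Let Assumptions 1–4 hold. For all $K\ge2$, $\beta\in[0,1)$, $L\ge1$ and $t_0\ge0$, the output of Algorithm 2 satisfies*

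$$\mathbb E[\hat H]=\nabla_\theta\mathcal L,\qquad\mathbb E|\hat H|^2<\infty,\qquad\mathbb E[\tau]\le L+\frac{MK}{K-1}.\tag{7}$$

*In particular, the expected running time is finite, and the bound on $\mathbb E[\tau]$ decreases with $K$.*

This is Proposition 4 of Ruiz et al. (2021), with the bound made explicit.

### 4.3 The Constant in the Meeting Time

The following complement is not needed for Proposition 1. It comes from inserting the estimate behind the ISIR minorization constant of Andrieu et al. (2018) into the proof of Lemma 2.

**Proposition 2** (One coupled iteration suffices as $K\to\infty$). *Under Assumptions 1–3,*

$$\mathbb E[\tau]\le L+1+\frac{2M-1}{K-1}.\tag{8}$$

*If $w\equiv M=1$ and $\beta>0$, the bounds on $\mathbb E[\tau]$ in Eqs. 7 and 8 are both equalities.*

Appendix C.6 of Ruiz et al. derives the bound in Eq. 7 with $L-1$ in place of $L$. The equality case shows that $L$ is the correct term. This does not affect the statement of their proposition.

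## 5 RELATED WORK

The telescoping estimator goes back to Glynn and Rhee (2014) and Jacob et al. (2020b), and its lagged form to Vanetti and Doucet (2020). Jacob et al. (2020a) coupled conditional particle filters, of which ISIR is a special case. Our Hölder estimate is that of Jacob et al. (2020b) and Middleton et al. (2020), and Lemma 2 condenses the meeting argument of Ruiz et al. (2021). We claim no novelty for these two steps.

The content of Lemma 1 is also known. It is usually read off an augmented target, both for independent proposals (Andrieu et al., 2010; Cardoso et al., 2022) and for dependent ones (Ruiz et al., 2021, Appendices C.2–C.4; see also Thin et al., 2021). For independent proposals, the cancellation of the denominator appears, for example, in Deligiannidis et al. (2024, Section 1.3). We apply it directly to the output of a step, so the augmented target never has to be defined.

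The main difference from earlier proofs concerns the convergence of $\mathbb E[h(u^{(t)})]$. The criteria of Jacob et al. (2020b), Middleton et al. (2020) and Ruiz et al. (2021) all assume it. We know of three established ways to supply it here:

- Ruiz et al. cite the convergence theory of irreducible, aperiodic chains (Tierney, 1994).
- One can prove a minorization for ISIR (Andrieu et al., 2018), transfer it to the composed kernel, and apply Doeblin's theorem.
- One can couple with an additional stationary chain and apply the coupling inequality.

Each gives convergence in total variation. Since $h$ may be unbounded, each then needs a further integrability argument. Lemma 3 is closest to the third way, but it finds the stationary chain inside the algorithm and concerns $h$ itself. It therefore needs no additional chain and no estimate beyond the one made for the variance.

Later general theorems use other hypotheses. Douc et al. (2022) drop the convergence assumption but require the initial law to have a bounded density with respect to the target; see also Atchadé and Jacob (2024, Theorem 2.1). Here that would require $1/w$ to be bounded, which already fails for a Gaussian posterior narrower than a Gaussian proposal. Papp and Power (2026) obtain quantitative bounds for contractive couplings and Lipschitz test functions.

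Finally, it is classical that an importance weight remains valid after a move that preserves the target (MacEachern et al., 1999; Neal, 2001). Johnson (1996) used a related rejection-sampling argument to treat one of several coupled paths as stationary. Corenflos and Dau (2025) attach initial importance weights to coupled chains in order to build convergence diagnostics. These are the closest precedents of Lemma 3 that we know. We have not seen Eq. 6 used to validate a coupling estimator.

## 6 DISCUSSION

We have derived the guarantee of Ruiz et al. (2021) from two one-step computations, an exact bias formula and one application of Hölder's inequality. The weight $W$ contains the unknown constant $p_\theta(x)$, but it appears only in the proof, so the algorithm is unchanged.

The argument is not specific to DISIR. Lemma 3 uses only that the kernel preserves the target, that the coupling is Markovian, and that the two chains start independently from a law with respect to which the target has a bounded density. In that situation, the convergence hypothesis of the usual criterion follows from its other hypotheses. We have kept Assumptions 3 and 4 as they stand, and have not treated unbounded weights.

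## References

- Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72.
- Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24.
- Atchadé, Y. F., and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.
- Cardoso, G., Samsonov, S., Thin, A., Moulines, E., and Olsson, J. (2022). BR-SNIS: Bias reduced self-normalized importance sampling. arXiv:2207.06364.
- Corenflos, A., and Dau, H.-D. (2025). General coupling-based f-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, version of November 2026.
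- Douc, R., Jacob, P. E., Lee, A., and Vats, D. (2022). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, version of January 2023.
- Glynn, P. W., and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A.
- Jacob, P. E., Lindsten, F., and Schön, T. B. (2020a). Smoothing with couplings of conditional particle filters. *Journal of the American Statistical Association*, 115.
- Jacob, P. E., O'Leary, J., and Atchadé, Y. F. (2020b). Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82.
- Johnson, V. E. (1996). Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. *Journal of the American Statistical Association*, 91.
- MacEachern, S. N., Clyde, M., and Liu, J. S. (1999). Sequential importance sampling for nonparametric Bayes models: The next generation. *Canadian Journal of Statistics*, 27.
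- Middleton, L., Deligiannidis, G., Doucet, A., and Jacob, P. E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. *Electronic Journal of Statistics*, 14.
- Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing*, 11.
- Papp, T. P., and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.
- Ruiz, F. J. R., Titsias, M. K., Cemgil, T., and Doucet, A. (2021). Unbiased gradient estimation for variational auto-encoders using coupled Markov chains. *Uncertainty in Artificial Intelligence*. arXiv:2010.01845.
- Thin, A., Janati, Y., Le Corff, S., Ollion, C., Doucet, A., Durmus, A., Moulines, E., and Robert, C. (2021). NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.
- Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics*, 22.
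- Vanetti, P., and Doucet, A. (2020). Discussion of Jacob et al. (2020b). *Journal of the Royal Statistical Society B*, 82.

## A PROOFS

### A.1 Proof of Lemma 1

Write $\mathbb E_q$ and $\mathbb E_\pi$ for expectations over one step with $y\sim q$ and $y\sim\pi$, respectively.

Suppose $y\sim q$. Given $a$, the pool is a centred Gaussian vector with $\operatorname{Cov}(\xi_j,\xi_k)=\beta^{|j-k|}I$, where $0^0=1$. This is because each new point is $\beta$ times its neighbour plus independent noise of covariance $(1-\beta^2)I$. The law does not involve $a$. Hence the pool is independent of $a$, and every $\xi_k$ has law $q$.

Passing from $\mathbb E_q$ to $\mathbb E_\pi$ inserts the factor $w(y)=w(\xi_a)$. Under $\mathbb E_q$, its conditional mean given the pool is $\frac1K\sum_jw(\xi_j)$. So, for measurable $\psi\ge0$,

$$\mathbb E_\pi\Big[\sum_k\widetilde w_k\psi(\xi_k)\Big]=\mathbb E_q\Bigg[w(\xi_a)\frac{\sum_kw(\xi_k)\psi(\xi_k)}{\sum_jw(\xi_j)}\Bigg]=\frac1K\sum_k\mathbb E_q[w(\xi_k)\psi(\xi_k)]=\pi(\psi).$$

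By line 3 of Algorithm 1, the left side equals $\mathbb E_\pi[\psi(\xi_\ell)]$, so $\xi_\ell\sim\pi$. Taking for $\psi$ the positive and negative parts of $f$ and subtracting gives $\mathbb E_\pi[h(u)]=\pi(f)$. ∎

### A.2 Proof of Lemma 2

A coupled step from equal selected points produces equal pools and then, by Eq. 3, equal indices. So the chains stay equal after $\tau$. For the same reason, an iteration ends in a meeting whenever its first step ends with equal selected points.

That first step has correlation $0$, so both pools hold $\zeta_k$ in each slot $k\ne a$. Each pool has total weight at most $KM$. By Eq. 3, whatever the past, the chains select a common slot other than $a$ with probability

$$\mathbb E\sum_{k\ne a}\min(\widetilde w_k,\widetilde v_k)\ \ge\ \mathbb E\sum_{k\ne a}\frac{w(\zeta_k)}{KM}=\frac{K-1}{KM}=\varepsilon.\tag{9}$$

On the event $\{\tau>t\}$, the first $t-L$ coupled iterations all fail to meet. This gives Eq. 5. ∎

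### A.3 Proof of Lemma 3

The expectations below exist by Assumption 4 and the bound $W\le M$. Recall that the initial states are independent and that, given the joint past, each chain moves by Algorithm 1 from its own state.

The law of the first chain given $\bar y$ therefore does not depend on $\bar y$. Since $\mathbb E[W]=q(w)=1$,

$$\mathbb E[Wh(u^{(t)})]=\mathbb E[h(u^{(t)})].$$

Given $\bar y$, the state $\bar u^{(t-L)}$ is the output of $t-L\ge1$ ordinary iterations started at $\bar y$. Weighting by $W$ changes the law of $\bar y$ from $q$ to $\pi$. Applying Lemma 1 to each step in turn gives

$$\mathbb E[Wh(\bar u^{(t-L)})]=\pi(f)=\nabla_\theta\mathcal L.$$

Subtracting the two displays yields Eq. 6. ∎

### A.4 Proof of Proposition 1

**Time.** By Eq. 5,

$$\mathbb E[\tau]=L+\sum_{t\ge L}\mathbb P(\tau>t)\le L+\frac1\varepsilon=L+\frac{MK}{K-1}.$$

Algorithm 2 performs $\max(\tau,t_0+L-1)$ iterations, so its expected running time is finite.

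**Variance.** Put $\lambda=\frac12-\frac1{2+\eta}>0$. By Lemma 2, $\Delta_t=\Delta_t\mathbf 1\{\tau>t\}$ for $t\ge L$, so the second sum in Eq. 4 may be extended to infinity. Assumption 4 applies to both chains, and Hölder's inequality gives

$$\|\Delta_t\|_2\le\|\Delta_t\|_{2+\eta}\,\mathbb P(\tau>t)^\lambda\le2D^{1/(2+\eta)}\,\mathbb P(\tau>t)^\lambda.\tag{10}$$

By Eq. 5, these norms are summable. Hence $\sum_{t\ge L}|\Delta_t|$ is square-integrable, and so is $\hat H$.

**Mean.** The same summability lets us take expectations term by term. Put $m_t=\mathbb E[h(u^{(t)})]$. Then $\mathbb E[\Delta_t]=m_t-m_{t-L}$, and

$$\mathbb E[\hat H]=\lim_{N\to\infty}\frac1L\Bigg(\sum_{t=t_0}^{t_0+L-1}m_t+\sum_{t=t_0+L}^{N}(m_t-m_{t-L})\Bigg)=\lim_{N\to\infty}\frac1L\sum_{t=N-L+1}^Nm_t.\tag{11}$$

By Lemma 3, $|m_t-\nabla_\theta\mathcal L|\le M\|\Delta_t\|_2\to0$. Therefore $\mathbb E[\hat H]=\nabla_\theta\mathcal L$. ∎

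**Remark.** Eqs. 10 and 11 also prove the general criterion of Ruiz et al. (2021, Proposition 3). That criterion concerns any two chains with equal marginals that stay together after meeting and satisfy Assumption 4. It assumes that $m_t$ converges to the target value, and that $\mathbb P(\tau>t)\le Ct^{-\kappa}$ with $\kappa>2(2/\eta+1)=1/\lambda$. The tail bound gives $\mathbb E[\tau]<\infty$ and makes Eq. 10 summable, and Eq. 11 identifies the mean.

### A.5 Proof of Proposition 2

In Eq. 9, condition on $a$ and fix $k\ne a$. The sum $S_k=\sum_{j\ne a,k}w(\zeta_j)$ is independent of $\zeta_k$ and has mean $K-2$. Both pools have total weight at most $2M+S_k$. By independence and Jensen's inequality,

$$\mathbb E\min(\widetilde w_k,\widetilde v_k)\ge\mathbb E\frac{w(\zeta_k)}{2M+S_k}\ge\frac1{2M+K-2}.$$

So Eq. 5 holds with $\varepsilon$ replaced by $(K-1)/(2M+K-2)$. Summing the tail gives Eq. 8.

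Now let $w\equiv M=1$ and $\beta>0$. The selected points of $u^{(L)}$ and $\bar u^{(0)}$ differ almost surely, since they are independent and the latter is Gaussian. In every coupled step, the two indices are equal and uniform. A step with correlation $\beta>0$ multiplies the difference of the selected points by $\beta^{|\ell-a|}\ne0$. A step with correlation $0$ removes a nonzero difference exactly when $\ell\ne a$. Hence $\tau-L$ is geometric on $\{1,2,\dots\}$ with success probability $(K-1)/K$. Its mean gives $\mathbb E[\tau]=L+K/(K-1)$, which is the value of both bounds. ∎
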